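# Constant Versus Periodic Media Campaigns for Eradicating Networked Epidemics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the networked $SIRS$–$V_o$ model of Leung, Li, She and Paré, vaccination spreads by imitation, and a constant media signal holds the coverage above the epidemic threshold. We ask whether a time-varying signal can eradicate the disease at a lower long-run cost. We take a cost that is affine in the opinions and a vaccine that wanes at the same rate at all nodes. Consider a constant campaign that acts on every node and holds the network at threshold, with coverage at least $1-1/e$ everywhere. We prove that no eradicating campaign is cheaper if and only if the cost is shared according to the Perron weights of transmission and imitation is in detailed balance with these weights. The constant $1-1/e$ is sharp. At any coverage, if the imitation matrix is not reversible, a cheaper periodic campaign locally stabilizes a healthy orbit. On directed imitation cycles with reproduction number near one, such campaigns can beat every constant campaign by an arbitrarily large factor.

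## I. Introduction

When immunity wanes and vaccination is voluntary, the effort to persuade people never ends. Leung, Li, She and Paré [1] modeled this situation with three networks, which carry infection, opinions and the imitation of vaccine uptake. They constructed a constant media signal that locally stabilizes a healthy state, and they observed that the outbreak returns once the signal is removed. The relevant cost is therefore a long-run average.

Their model gives a specific reason to doubt that a constant signal minimizes this cost. The media vaccinate nobody. They only scale the rate at which a node copies its vaccinated neighbors. A campaign might save effort by addressing each node just when the nodes it imitates are best vaccinated.

Imitation-driven vaccination was studied in a single population in [2], with constant campaigns in [3], periodic campaigns in [4] and finite-horizon optimal campaigns in [5]. On networks, optimal static protection was studied in [6], [7]. Pulsed awareness campaigns were found numerically to damp infection peaks in [8]. Pulsed curing was compared with continuous curing in [9], where $1-1/e$ appears in a different role, as a curing probability. For a class of bilinear systems, the gain from periodic control vanishes to first order around a constant input [10]. These results do not decide whether a constant campaign on a network is optimal among all time-varying ones.

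In this work, we address that question for a common vaccine waning rate and a cost that is affine in the opinions. Our contributions are:

1. we give two conditions that any optimal constant campaign acting on all nodes must satisfy (Theorem 1);
2. we prove that these conditions are sufficient on arbitrary strongly connected networks when all coverages are at least $1-1/e$, with smaller constants for undirected and rank-one transmission (Theorem 2);
3. for uniform coverage, we remove the coverage restriction when the imitation matrix has only one positive eigenvalue (Theorem 3); and
4. we show that $1-1/e$ is sharp, and we find the worst-case gain from time variation on regular networks up to a constant factor (Theorems 4 and 5).

For identical nodes on regular networks with $\mathcal R_0\ge e$, it follows that the controller of [1], when strictly feasible and set at threshold, is the best constant campaign. It is the best campaign overall exactly when imitation is symmetric.

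Three general methods are borrowed. Storage functions certify optimal steady-state operation in [11]. Small oscillations test such optimality in [12], and our symmetry condition is of the kind introduced by Goh [13]. The logarithmic averaging in Lemma 2 follows [14], [15].

Section II states the problem, Section III contains the results and proofs, Section IV works out an example, and Section V concludes.

### Notation

We write $[n]=\{1,\dots,n\}$ and $1_n$ for the all-ones vector. A tilde marks a diagonal matrix, so $\widetilde V=\operatorname{diag}(v)$. The relation $a\gg b$ means $a_i>b_i$ for all $i$. The spectral radius is $\rho(\cdot)$, and $\langle f\rangle_T=\frac1T\int_0^Tf\,dt$.

## II. Model and Problem Formulation

Node $i$ has an opinion $o_i\in[0,1]$ and susceptible, infected, recovered and vaccinated fractions $s_i,x_i,r_i,v_i$ that sum to one. The model of [1] with media input $m(t)\ge0$ is

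$$
\begin{aligned}
\dot o&=Ax-\Lambda o+\widetilde M(1_n-o),\\
\dot x&=\widetilde SBx-\widetilde Gx,\\
\dot r&=\widetilde Gx-\widetilde Wr-\widetilde RH(o)v,\\
\dot v&=(\widetilde S+\widetilde R)H(o)v-\delta v .
\end{aligned}\tag{1}
$$

Here $A$ is the opinion matrix (self-loops are allowed), $\Lambda=2\operatorname{diag}(A1_n)-A$, $B=[\beta_{ij}]$ is the transmission matrix, $\widetilde G=\operatorname{diag}(\gamma_i)$ and $\widetilde W=\operatorname{diag}(\omega_i)$. The imitation rates defined in [1] have the form

$$[H(o)]_{ij}=h_ip_{ij},\qquad h_i=\eta_i+\Delta_io_i,$$

where $P=[p_{ij}]$ is row stochastic.

**Assumption 1.** We have $n\ge2$, and $A,B,P$ are nonnegative and irreducible. The constants $\gamma_i,\omega_i,\eta_i,\Delta_i,\delta$ are positive, and $\mathcal R_0=\rho(\widetilde G^{-1}B)>1$.

This assumption holds throughout. Unlike [1], we require $\delta$ to be the same at every node.

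A *campaign* is a locally integrable signal $m\ge0$. An *eradicating run* is a campaign together with a solution of (1) such that $x(0)\ne0$ and $x(t)\to0$. Given prices $c\gg0$, its cost is

$$J=\limsup_{T\to\infty}\langle c^\top h\rangle_T .$$

Up to the constant $c^\top\eta$, this is a weighted average of the concern maintained in a population that is becoming healthy. It also prices the input term in (1), because averaging the opinion equation gives $\langle\widetilde M(1_n-o)\rangle_T-\Lambda\langle o\rangle_T\to0$, and $\Lambda^{-1}$ is a positive matrix.

Let $J_{\rm opt}$ be the infimum of $J$ over all eradicating runs. Let $J_{\rm const}$ be the infimum over those with constant $m$. Lower bounds on these quantities hold from every initial state. Our upper bounds come from locally stable healthy solutions, as in [1].

We consider two problems:

1. When does a constant campaign achieve $J_{\rm opt}$?
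2. How large can $J_{\rm const}/J_{\rm opt}$ be?

## III. Main Results

### A. Healthy Solutions and Critical Targets

A *profile* is a periodic, possibly constant, $C^2$ function $v:\mathbb R\to(0,1)^n$. Setting $x=r=0$ in (1) and solving for the input gives

$$
h_i=\frac{\dot v_i+\delta v_i}{(1-v_i)(Pv)_i},\qquad
o_i=\frac{h_i-\eta_i}{\Delta_i},\qquad
m_i=\frac{\dot o_i+(\Lambda o)_i}{1-o_i}.\tag{2}
$$

The profile is *admissible* if $0\ll o\ll1_n$ and $m\gg0$ at all times. It is *protective* if

$$\dot y=\big((I-\widetilde V(t))B-\widetilde G\big)y\tag{3}$$

is exponentially stable. We write $J[v]$ for the average of $c^\top h$ over a period.

We use a standard consequence of the comparison principle. A periodic system $\dot y=Z(t)y$ with nonnegative off-diagonal entries is exponentially stable if it has a *strict supersolution*, meaning a periodic $\bar y\gg0$ with $Z\bar y\ll\dot{\bar y}$.

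**Lemma 1.** *If $v$ is admissible and protective, then the campaign (2) makes the corresponding healthy solution locally exponentially stable. Hence $J_{\rm opt}\le J[v]$.*

*Proof.* In the order $(x,o,r,v)$, the linearization is block lower triangular. The first diagonal block is (3). The others are

$$-\Lambda-\widetilde M,\qquad-\widetilde W-\operatorname{diag}(Hv),\qquad(I-\widetilde V)H-\delta I-\operatorname{diag}(Hv).$$

They have the strict supersolutions $1_n$, $1_n$ and $v(t)$, respectively. Nearby solutions therefore converge to the healthy one and have cost $J[v]$. ∎

**Definition 1** (Critical Target). A *critical target* is an admissible constant profile $v^*$ such that $N=\widetilde G^{-1}(I-\widetilde V^*)B$ has $\rho(N)=1$. It is *optimal* if $J[v^*]=J_{\rm opt}$.

For small $\varepsilon>0$, the profile $v^*+\varepsilon1_n$ is admissible and protective. Thus $J_{\rm opt}\le J_{\rm const}\le J[v^*]$.

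The *uniform target* is $v^*=(1-1/\mathcal R_0)1_n$. For it, (2) is the controller of [1]. Its level equals the target vaccination criterion of [1] when the recovery rates agree.

Fix a critical target, and let $h^*$ be given by (2). Let $\xi,\zeta\gg0$ be right and left Perron vectors of $N$ with $\zeta^\top\xi=1$. Define

$$\pi_i=\zeta_i\xi_i,\qquad F_{ij}=\zeta_iN_{ij}\xi_j,\qquad Q_{ij}=\frac{p_{ij}v_j^*}{(Pv^*)_i}.$$

The row sums and column sums of $F$ both equal the vector $\pi$ of *Perron weights*. The entry $Q_{ij}$ is the fraction of vaccinations at node $i$ that are copied from node $j$.

We measure coverage relative to the target by

$$z_i=\frac{v_i}{v_i^*},\qquad\tau_i=\frac{1-v_i}{1-v_i^*}.$$

Along any profile, (2) then gives

$$c^\top h=\sum_ic_ih_i^*\,\frac{z_i+\dot z_i/\delta}{\tau_i\,(Qz)_i}.\tag{4}$$

We distinguish three classes of transmission networks. Each has a function $D$ and a coverage bound.

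| Class | Hypothesis | $D(\tau)$ | Coverage bound |
|---|---|---|---|
| (a) | none | $\sum_i\pi_i\log\tau_i$ | $1-1/e$ |
| (b) | $B=B^\top$ | $\sum_{i,j}F_{ij}\sqrt{\tau_i\tau_j}-1$ | $1-(4/5)^4$ |
| (c) | $B$ has rank one, all $\gamma_i$ equal | $\sum_i\pi_i\tau_i-1$ | $1/2$ |

In class (b), $\zeta_i$ is proportional to $\gamma_i\xi_i/(1-v_i^*)$. Hence $F_{ij}$ is proportional to $\xi_i\beta_{ij}\xi_j$, and $F$ is symmetric.

**Lemma 2.** *In each class, every eradicating run satisfies $\limsup_T\langle D(\tau)\rangle_T\le0$. Moreover, $v(t)$ never vanishes and does not tend to zero.*

*Proof.* Since $x\to0$, also $r\to0$. The bound $\dot v_i\le(1-v_i)(\eta_i+\Delta_i)-\delta v_i$ shows that $1-v_i$ is eventually bounded away from zero. Thus $\hat\tau_i=s_i/(1-v_i^*)$ satisfies $D(\hat\tau)-D(\tau)\to0$. By irreducibility, $x\gg0$ for large $t$. We may discard an initial time interval.

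Put $y_i=x_i/\xi_i$. Then

$$\frac d{dt}\sum_i\frac{\pi_i}{\gamma_i}\log x_i=\sum_{i,j}F_{ij}\Big(\hat\tau_i\frac{y_j}{y_i}-1\Big).$$

The right side is at least $D(\hat\tau)$. In class (a), this follows from $u-1\ge\log u$ and the equal row and column sums of $F$. In class (b), it follows by applying the arithmetic–geometric mean (AM–GM) inequality to the terms $(i,j)$ and $(j,i)$.

In class (c), we have $N=\xi\zeta^\top$ and use instead $\frac d{dt}\log(\zeta^\top x)=\gamma D(\hat\tau)$. In each case the differentiated function is bounded above, which proves the first claim.

If $v\to0$, then $\sum_i\pi_i\log\tau_i$ has a positive limit, contradicting case (a). Since $\{v=0\}$ is invariant, $v$ never vanishes. ∎

**Lemma 3.** *Consider an eradicating run with constant $m$ and cost $J$. For each $\varepsilon>0$, there is a constant profile $\bar v$ with $J[\bar v]=J+\varepsilon c^\top1_n$ and $D(\bar\tau)\le0$.*

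*Proof.* The matrix $-\Lambda-\widetilde M$ is Hurwitz, so $h(t)$ has a limit $h^\infty$. For large $t$,

$$\dot v\le(I-\widetilde V)\operatorname{diag}(h^\infty+\varepsilon1_n)Pv-\delta v.$$

The right side defines an irreducible SIS system. By [16], all its nonzero solutions in $[0,1]^n$ converge to one equilibrium $\bar v$, which is zero or lies in $(0,1)^n$. Comparison gives $\limsup v\le\bar v$.

By Lemma 2, $\bar v\ne0$. The same lemma gives $D(\bar\tau)\le0$, because $D$ is continuous and nondecreasing. Finally, (2) assigns the rates $h^\infty+\varepsilon1_n$ to $\bar v$. ∎

### B. Necessary Conditions

**Theorem 1.** *An optimal critical target satisfies*

$$c_ih_i^*=\pi_iJ[v^*]\quad\text{for all }i,\tag{C1}$$

$$\pi_iQ_{ij}=\pi_jQ_{ji}\quad\text{for all }i,j.\tag{C2}$$

*If the matrix $[c_ih_i^*Q_{ij}]$ is not symmetric, there is a cheaper admissible protective profile that oscillates at only two nodes.*

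*Proof.* Put $b_i=c_ih_i^*$ and $d_i=v_i^*/(1-v_i^*)$, so that $\tau_i=1-d_i(z_i-1)$. Suppose first that, after relabeling, $b_1Q_{12}>b_2Q_{21}$. Consider

$$z=1_n+\varepsilon\phi+\kappa\varepsilon^21_n,\qquad\phi(t)=(\sin\Omega t,\cos\Omega t,0,\dots,0)^\top .$$

We first choose $\kappa$, independently of $\Omega$, so that this profile is protective. Let $Z_0=\widetilde G(N-I)$ and $\Omega\ge\|Z_0\|+1$. The resolvent of $Z_0$ has norm at most one at frequency $\Omega$. Hence

$$\dot y^1=Z_0y^1-(\gamma_id_i\phi_i\xi_i)_{i\in[n]}$$

has a sinusoidal solution whose amplitude is bounded independently of $\Omega$.

The matrix of (3) is $Z=\widetilde G(\operatorname{diag}(\tau)N-I)$. For $\bar y=\xi+\varepsilon y^1$, the identity $N\xi=\xi$ gives

$$(Z\bar y-\dot{\bar y})_i=-\varepsilon^2\gamma_id_i\big[\phi_i(Ny^1)_i+\kappa(N\bar y)_i\big].$$

Fix $\kappa>\sup_{i,t,\Omega}|(Ny^1)_i|/\xi_i$. Then $\bar y$ is a strict supersolution for small $\varepsilon$.

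Next we average (4). The average of the terms without $\dot z$ does not depend on $\Omega$. It is at most $J[v^*]+C\varepsilon^2$, because $\phi$ has mean zero. For the other terms, use $\dot z=\varepsilon\dot\phi$ and

$$\frac1{\tau_i(Qz)_i}=1+\varepsilon d_i\phi_i-\varepsilon(Q\phi)_i+O(\varepsilon^2).$$

The products $\dot\phi_1\phi_2$ and $\dot\phi_2\phi_1$ have averages $\Omega/2$ and $-\Omega/2$, while $\dot\phi_i$ and $\dot\phi_i\phi_i$ have average zero. Therefore

$$J[v]\le J[v^*]+\varepsilon^2\Big(C-\frac\Omega{2\delta}(b_1Q_{12}-b_2Q_{21})\Big)+O(\Omega\varepsilon^3).$$

Fix $\Omega$ so that the coefficient of $\varepsilon^2$ is negative. As $\varepsilon\to0$, the profile tends to $v^*$ in $C^2$. It is thus admissible, protective and cheaper for small $\varepsilon$.

Consequently, optimality forces $[b_iQ_{ij}]$ to be symmetric, and so $b^\top Q=b^\top$. Now consider a constant perturbation $\tau=1_n+\varepsilon u$. By (4), the cost changes by $-\varepsilon b^\top u+O(\varepsilon^2)$. The radius $\rho(\operatorname{diag}(\tau)N)$ changes by $\varepsilon\pi^\top u+O(\varepsilon^2)$.

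If $b$ were not a multiple of $\pi$, some $u$ would satisfy $\pi^\top u<0<b^\top u$, giving a cheaper admissible protective profile. This proves (C1), and the symmetry then gives (C2). ∎

Condition (C2) implies $\mu_ip_{ij}=\mu_jp_{ji}$ with $\mu_i=\pi_i/(v_i^*(Pv^*)_i)$, so $P$ must be reversible. In particular, a single one-way imitation link prevents every critical target from being optimal, whatever the prices.

### C. Sufficient Conditions

To exclude all competing campaigns, including large pulses, we use a storage function.

**Lemma 4.** *Let $U$ be $C^1$ on $[0,1)^n\setminus\{0\}$ and bounded below outside each neighborhood of $0$. Suppose that, for constants $J_0$ and $\kappa\ge0$,*

$$(1-v_i)(Pv)_i\,\partial_iU\le c_i\ \ \text{for all }i,\qquad\delta\,v^\top\nabla U\ge J_0-\kappa D(\tau).$$

*Then $J_{\rm opt}\ge J_0$.*

*Proof.* Along an eradicating run, $0\le\dot v_i+\delta v_i\le(1-v_i)h_i(Pv)_i$. Whatever the sign of $\partial_iU$, it follows that $(\dot v_i+\delta v_i)\partial_iU\le c_ih_i$. Summing over $i$ gives

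$$c^\top h\ge\frac d{dt}U(v)+J_0-\kappa D(\tau).$$

By Lemma 2, there are times $T_k\to\infty$ at which $v$ is bounded away from zero. Average up to $T_k$ and apply Lemma 2 to the last term. ∎

The coverage bounds enter only through the next inequality.

**Lemma 5.** *Suppose that every $v_i^*$ is at least the coverage bound of the class. Let $v\in[0,1)^n$, and let each $y_i$ lie between $1$ and $z_i$. Then*

$$\sum_i\pi_i\Big(\frac{2y_i}{\sqrt{\tau_i}}-y_i^2\Big)\ge1-D(\tau).$$

*Proof.* In classes (a), (b) and (c), respectively, set

$$\ell(\tau)=1-\log\tau,\qquad\ell(\tau)=5-4\tau^{1/4},\qquad\ell(\tau)=2-\tau .$$

Each $\ell$ is convex and decreasing, with $\ell(1)=1$. From $\log u\le u-1$ we obtain

$$\ell(\tau)\le1-\log\tau\le2/\sqrt\tau-1.\tag{5}$$

Fix a node, drop its index, and put $R=1/(1-v^*)$. Then $0<\tau\le R$ and $z=(R-\tau)/(R-1)$. The coverage bound says exactly that $\ell(R)\le0$. The convex function $\ell-z$ thus vanishes at $\tau=1$ and is nonpositive at $\tau=R$. Hence $z\le\ell$ on $(0,1]$ and $z\ge\ell$ on $[1,R]$.

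Write $f(y)=2y/\sqrt\tau-y^2$. We claim that

$$f(y)\ge g(\tau):=\begin{cases}2/\sqrt\tau-1,&\tau\le1,\\ \ell(\tau),&\tau\ge1.\end{cases}\tag{6}$$

If $\tau\le1$, then $1\le y\le z\le2/\sqrt\tau-1$, and

$$f(y)-g(\tau)=(y-1)(2/\sqrt\tau-1-y)\ge0.$$

If $\tau\ge1$, then $\max(\ell,0)\le y\le1$. Since $f$ is concave, it suffices to check the endpoints. By (5), $f(1)\ge\ell$. If $\ell\le0$, then $f(0)=0\ge\ell$. If $\ell>0$, then $f(\ell)=\ell(2/\sqrt\tau-\ell)\ge\ell$, again by (5). This proves (6).

Since $g\ge\ell$, summing (6) proves the lemma in classes (a) and (c).

In class (b), we show that

$$g(\tau)+g(\tau')+2\sqrt{\tau\tau'}\ge4\qquad\text{for all }\tau,\tau'>0.$$

- If $\tau,\tau'\le1$, this is AM–GM for $\tau^{-1/2}$, $\tau'^{-1/2}$ and $\sqrt{\tau\tau'}$.
- If $\tau\le1\le\tau'$, use $2/\sqrt\tau+2\sqrt{\tau\tau'}\ge4\tau'^{1/4}$.
- If $\tau,\tau'\ge1$, put $q=(\tau\tau')^{1/4}$. Since $\tau^{1/4}+\tau'^{1/4}\le1+q$, the left side is at least $4+2(q-1)^2$.

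Apply this inequality to $(\tau_i,\tau_j)$, multiply by $F_{ij}/2$, and sum. ∎

**Theorem 2.** *Let $v^*$ be a critical target whose entries are all at least the coverage bound of its class.*

1. *The target is optimal if and only if (C1) and (C2) hold.*
2. *If (C1) holds and $\pi^\top Q=\pi^\top$, then $J_{\rm const}=J[v^*]$.*

*Proof.* Scale $c$ so that $J[v^*]=1$. Necessity in part 1 is Theorem 1. For sufficiency, regard $\tau_i$ as a function of $z_i$ and define the bounded function

$$U=\frac1\delta\Big(\sum_i\pi_i\int_0^{z_i}\frac{2\,du}{\sqrt{\tau_i(u)}}-\frac12\sum_{i,j}\pi_iQ_{ij}z_iz_j\Big).$$

By (C2),

$$\delta v_i^*\,\frac{\partial U}{\partial v_i}=\pi_i\Big(\frac2{\sqrt{\tau_i}}-(Qz)_i\Big).$$

Also $(1-v_i)(Pv)_i=\delta v_i^*\tau_i(Qz)_i/h_i^*$. Using (C1), we obtain

$$(1-v_i)(Pv)_i\,\frac{\partial U}{\partial v_i}=c_i\Big[1-\big(1-\sqrt{\tau_i}\,(Qz)_i\big)^2\Big]\le c_i .$$

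The inequality $2z_iz_j\le z_i^2+z_j^2$ and Lemma 5 with $y=z$ give

$$\delta\,v^\top\nabla U\ge\sum_i\pi_i\Big(\frac{2z_i}{\sqrt{\tau_i}}-z_i^2\Big)\ge1-D(\tau).$$

Lemma 4 now yields $J_{\rm opt}\ge1$.

For part 2, take a constant profile $v$ with $D(\tau)\le0$. By (4), AM–GM and $\pi^\top Q=\pi^\top$,

$$J[v]\ge\sum_i\pi_i\Big(2\sqrt{z_i/\tau_i}-(Qz)_i\Big)=\sum_i\pi_i\Big(2\sqrt{z_i/\tau_i}-z_i\Big).$$

Lemma 5 with $y_i=\sqrt{z_i}$ shows that this is at least one. Lemma 3 completes the proof. ∎

Thus, at high coverage and under (C1), stationarity of $\pi$ rules out cheaper constant campaigns. Ruling out all cheaper campaigns requires detailed balance.

Call a model *regular* if $\gamma_i,\omega_i,\eta_i,\Delta_i$ do not depend on $i$, all prices equal $1/n$, and each of $B$ and $P$ has constant row and column sums. For the uniform target, we then have $\pi=1_n/n$, $Q=P$ and $h^*=\delta\mathcal R_01_n$. Both hypotheses of part 2 hold automatically, which gives the following.

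**Corollary 1.** *Consider a regular model with an admissible uniform target. Suppose that $\mathcal R_0\ge e$, or that $B=B^\top$ and $\mathcal R_0\ge625/256$, or that $B$ has rank one and $\mathcal R_0\ge2$. Then $J_{\rm const}=\delta\mathcal R_0$, and $J_{\rm opt}=J_{\rm const}$ if and only if $P=P^\top$.*

### D. Low Coverage

For the uniform target, $Q=P$, condition (C1) says that $c$ is proportional to $\pi$, and rescaling $B$ leaves $\pi$ unchanged. Under (C2), the spectrum of $P$ is real. It decides whether optimality persists down to $\mathcal R_0=1$.

**Theorem 3.** *Consider the uniform target, and suppose that $c=\pi$ and $\pi_ip_{ij}=\pi_jp_{ji}$ for all $i,j$.*

1. *If $P$ has no eigenvalue in $(0,1)$, then for every $\mathcal R_0>1$ the target is optimal whenever it is admissible.*
2. *Suppose that $P$ has an eigenvalue in $(0,1)$, and that $o_i^0=(\delta-\eta_i)/\Delta_i$ satisfies $0\ll o^0\ll1_n$ and $\Lambda o^0\gg0$. If $B$ is rescaled so that $\mathcal R_0$ is sufficiently close to one, the target is admissible but not optimal.*

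*Proof.* Write $R=\mathcal R_0$, so that $\tau_i=R(1-v_i)$. In part 1, Theorem 2 allows us to assume $R<e$. Define

$$\sigma=\sum_i\pi_i\sqrt{1-v_i},\qquad\nu=1-\sigma^2,$$

$$\theta=\sigma\sum_i\frac{\pi_i}{\sqrt{1-v_i}},\qquad E=\nu^2-\sum_{i,j}\pi_ip_{ij}v_iv_j .$$

Cauchy–Schwarz gives $\nu\ge\pi^\top v$ and $\theta\ge1$. The spectral hypothesis gives $\sum\pi_ip_{ij}v_iv_j\le(\pi^\top v)^2$. Hence $0\le E\le\nu^2$.

Let $\lambda(\nu)=1/(\nu\sqrt{1-\nu})$ for $\nu\le2/3$, and $\lambda(\nu)=\sqrt{27}/2$ for $\nu\ge2/3$. This function is $C^1$, with $\lambda'\le0$ and $(\nu\lambda)'\ge0$. Set

$$U=\int_{2/3}^{\nu}\Big(\frac{2\lambda(u)}{\sqrt{1-u}}-u\lambda(u)^2\Big)du+\frac12\lambda(\nu)^2E .$$

This function is bounded below away from $v=0$. Since $\partial_i\nu=\sigma\pi_i/\sqrt{1-v_i}$, we have

$$\partial_iU=\pi_i\Big(\frac{2\lambda}{\sqrt{1-v_i}}-\lambda^2(Pv)_i\Big)+\lambda\lambda'E\,\partial_i\nu .$$

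The last term is nonpositive. Completing the square as in Theorem 2 gives $(1-v_i)(Pv)_i\partial_iU\le\pi_i$.

Since $v^\top\nabla\nu=\nu+\theta-1$, we also have

$$v^\top\nabla U=\Big[\frac{2\lambda\nu}\sigma-\lambda^2\nu^2\Big]+E\lambda(\nu\lambda)'+(\theta-1)\Big[\frac{2\lambda}\sigma+\lambda\lambda'E\Big].\tag{7}$$

The middle term is nonnegative. We claim that the first bracket is at least $R(1-\log(R\sigma^2))$ and the second is at least $2e$.

*Case $\nu\le2/3$.* The first bracket equals $1/\sigma^2$, and its bound follows from $1/t\ge1-\log t$. For the second, put $u=\nu/(1-\nu)$. Using $E\le\nu^2$ and $u^2\ge u-1/4$, we find that it is at least

$$\frac1{\nu(1-\nu)}+\frac1{2(1-\nu)^2}=\frac52+2u+\frac1u+\frac{u^2}2\ge\frac{19}8+\sqrt{10}>2e .$$

*Case $\nu\ge2/3$.* The second bracket is $\sqrt{27}/\sigma\ge9$. Apply (5) and (6) with target level $2/3$, $\tau=3\sigma^2$ and $y=z=3\nu/2$. They show that the first bracket is at least $3(1-\log(3\sigma^2))$. The function $a\mapsto a(1-\log(a\sigma^2))$ increases for $a\le1/\sigma^2$, and $R<3\le1/\sigma^2$. This proves the claim.

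Now (7), the inequality $\theta-1\ge\log\theta$ and Jensen's inequality give

$$v^\top\nabla U\ge R\Big(1+2\log\sum_i\frac{\pi_i}{\sqrt{\tau_i}}\Big)\ge R\Big(1-\sum_i\pi_i\log\tau_i\Big).$$

Lemma 4 yields $J_{\rm opt}\ge\delta R=J[v^*]$.

For part 2, let $P\phi=\mu\phi$ with $\phi\neq0$ and $0<\mu<1$. Then $\pi^\top\phi=0$. For $w=1_n+\varepsilon\phi$ and small $\varepsilon>0$,

$$\sum_i\pi_i\frac{w_i}{(Pw)_i}=1-\varepsilon^2\mu(1-\mu)\sum_i\pi_i\phi_i^2+O(\varepsilon^3)<1 .$$

The hypothesis on $o^0$ makes every constant profile with $h$ near $\delta1_n$ admissible. Choose $\varepsilon$ small and then $a>0$ small. The profile $aw$ is admissible and costs less than $\delta$. For $R$ near one, the uniform target is also admissible, and $aw$ is protective because $R(1-a\min_iw_i)<1$. ∎

Part 1 includes well-mixed imitation, $P=1_n\pi^\top$, on any irreducible transmission network.

### E. Sharpness and the Size of the Gain

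In the constructions below, we choose the opinion layer last.

**Lemma 6.** *Given $P$, $\delta$ and finitely many profiles with $\dot v+\delta v\gg0$, there are common values $\eta,\Delta$ and a positive symmetric matrix $A$ that make all of them admissible.*

*Proof.* Choose $0<\eta<\min h_i$ and $\Delta>\max h_i$, with the extrema taken over all nodes, times and profiles. For $A=\kappa I+1_n1_n^\top$, we have $\Lambda=(\kappa+2n)I-1_n1_n^\top$. Then $m\gg0$ in (2) for large $\kappa$. ∎

**Theorem 4.** *Let $1<R<e$ in class (a), $1<R<64/27$ in class (b), or $1<R<2$ in class (c). There is a regular model in that class, with $P=P^\top$ and $\mathcal R_0=R$, whose uniform target is admissible but not optimal.*

*Proof.* Take $P=(1-\varepsilon)I+(\varepsilon/n)1_n1_n^\top$. Given a nonzero $\bar v\in[0,1)^n$, replace its zero entries by $\varepsilon^2$. At those nodes, (2) gives $h_i=O(\varepsilon)$. As $\varepsilon\to0$, the cost of the resulting constant profile therefore tends to

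$$\frac\delta n\sum_{i:\,\bar v_i>0}\frac1{1-\bar v_i}.\tag{8}$$

By Lemmas 1 and 6, it suffices to find a protective profile with $\dot v+\delta v\gg0$ and cost below $\delta R$.

*Class (a).* Let $B$ be $\gamma R$ times a cyclic permutation matrix. Choose a rational $\theta\in(\log R,R/e)$. Give a fraction $\theta$ of the nodes coverage $1-1/e$ and the others zero. The reproduction number becomes $Re^{-\theta}<1$, and (8) equals $\delta e\theta<\delta R$.

*Class (c).* Let $B=(\gamma R/n)1_n1_n^\top$. Choose a rational $\theta\in(2-2/R,R/2)$. Give a fraction $\theta$ of the nodes coverage $1/2$ and the others zero. The reproduction number becomes $R(1-\theta/2)<1$, and (8) equals $2\delta\theta<\delta R$.

*Class (b).* The previous example covers $R<2$. For $2\le R<64/27$, take $n=2$, $\beta_{12}=\beta_{21}=\gamma R$ and $\beta_{11}=\beta_{22}=0$. At constant coverage, the growth rate of (3) is $\gamma\big(R\sqrt{(1-v_1)(1-v_2)}-1\big)$.

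Spend a fraction $\theta$ of the time at $(175/256,\,0)$ and the rest at $(37/64,\,37/64)$. The mean growth rate and the mean of (8) are

$$\gamma\Big(\frac{27R}{64}\Big(1+\frac\theta3\Big)-1\Big)\qquad\text{and}\qquad\frac{64\delta}{27}\Big(1-\frac\theta3\Big).$$

At $\theta_0=3\big(64/(27R)-1\big)\in(0,1)$, these equal $0$ and $\delta R(1-\theta_0^2/9)$. Fix $\theta$ slightly below $\theta_0$, and then fix a small $\varepsilon$. The mean growth rate is now negative, and the mean cost is below $\delta R$.

Join the two states by fixed smooth transitions, slow enough that $\dot v+\delta v\gg0$, and let the period grow. The transitions add a bounded cost per period. At each constant state, the irreducible matrix $Z$ of (3) satisfies $\|e^{tZ}\|\le Ce^{\alpha t}$, where $\alpha$ is its growth rate. The monodromy matrix therefore tends to zero, and a long period gives the required profile. ∎

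The coverage bounds $1-1/e$ and $1/2$ are thus sharp. For undirected transmission, we have only located the best bound between $37/64\approx0.578$ and $369/625\approx0.590$.

**Theorem 5.** *Every regular model with an admissible uniform target satisfies*

$$\frac{J_{\rm const}}{J_{\rm opt}}\le\frac{\mathcal R_0}{\mathcal R_0-1}.$$

*For each $R\in(1,2)$, there is such a model with $\mathcal R_0=R$, all-to-all transmission and a directed imitation cycle, in which*

$$\frac{J_{\rm const}}{J_{\rm opt}}\ge\frac{R^2}{5(R-1)}.$$

*Proof.* For the upper bound, take $U=-\frac1n\sum_i\log(1-v_i)$. The first condition of Lemma 4 holds because $(Pv)_i\le1$. With $D$ from class (a),

$$v^\top\nabla U=\frac1n\sum_i\frac{\mathcal R_0}{\tau_i}-1\ge\mathcal R_0-1-\mathcal R_0D(\tau).$$

Hence $J_{\rm opt}\ge\delta(\mathcal R_0-1)$, while $J_{\rm const}\le\delta\mathcal R_0$.

For the example, let $B=(\gamma R/n)1_n1_n^\top$ and $(Pv)_i=v_{i-1}$, with indices modulo $n$. By AM–GM, a constant profile costs at least $\delta\prod_i(1-v_i)^{-1/n}$. Lemma 3 in class (a) gives $J_{\rm const}\ge\delta R$.

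Put $v_c=1-1/R$, and choose $a$ with $v_c<a<\min(1/2,\,1.1v_c)$. Choose $T>0$ with $1-e^{-\delta T}=2\delta Ta$. Let $\psi>0$ be smooth and $T$-periodic with mean $\delta a$, and define

$$\varphi(t)=\frac1{1-e^{-\delta T}}\int_0^Te^{-\delta u}\psi(t-u)\,du .$$

Then $\dot\varphi+\delta\varphi=\psi$, the mean of $\varphi$ is $a$, and $e^{-\delta T}/2<\varphi<1/2$.

Consider the traveling wave $v_i(t)=\varphi(t-iT/n)$. It is protective, since for positive solutions of (3) the sum $1_n^\top y$ has mean growth rate $\gamma(R(1-a)-1)<0$. Its cost satisfies

$$J[v]=\frac1T\int_0^T\frac{\psi(t)\,dt}{(1-\varphi(t))\,\varphi(t+T/n)}\le\frac2T\int_0^T\frac{\psi(t)\,dt}{\varphi(t+T/n)} .$$

Let $\psi$ concentrate at the multiples of $T$. Then $\varphi(t)\to e^{-\delta t}/2$ locally uniformly on $(0,T)$, so the right side tends to $4\delta ae^{\delta T/n}$. For large $n$, this is below $5\delta v_c$. Fix such an $n$ and a sufficiently concentrated $\psi$. Lemmas 6 and 1 give $J_{\rm opt}\le5\delta(R-1)/R$. ∎

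## IV. Example

Consider a regular model with three nodes, $B=(\gamma R/3)1_31_3^\top$ and an admissible uniform target. Let

$$(Pv)_i=p\,v_{i-1}+(1-p)\,v_{i+1},\qquad 1/2\le p\le1 .$$

The controller of [1] does not depend on $p$. For $R\ge2$, Corollary 1 shows that it is the best constant campaign for every $p$.

If $p=1/2$, the eigenvalues of $P$ are $1,-1/2,-1/2$. By Theorem 3, no campaign is cheaper, for any $R>1$.

If $p>1/2$, take $z_i=1+\varepsilon\cos\big(\Omega(t-iT/3)\big)$, where $T$ is the period. The total coverage remains at threshold, so an arbitrarily small increase makes the profile protective. With $\chi=\frac{\sqrt3}2(2p-1)$, expanding (4) at fixed $\Omega$ gives

$$\frac{J[v]}{\delta R}=1+\frac{\varepsilon^2}2\Big(R^2-\frac R2+\frac14+\chi^2-\frac{\chi\Omega}\delta\Big)+O(\varepsilon^3).$$

For $R=2$ and $p=1$, a small rotating campaign is cheaper once $\Omega>8\delta/\sqrt3$. Reversing the rotation changes the sign of the last term in the bracket and raises the cost. The wave must travel in the direction in which vaccination is copied.

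## V. Conclusion

For a common waning rate and a cost affine in the opinions, we characterized the optimal critical targets of the networked $SIRS$–$V_o$ model at coverage at least $1-1/e$. They are exactly those whose cost follows the Perron weights of transmission and whose imitation flows are in detailed balance with those weights. The coverage bound is sharp. When imitation circulates, a campaign that follows the circulation is cheaper, and the saving can be an arbitrarily large factor as $\mathcal R_0$ approaches one.

Several questions remain open. We have not found the exact coverage bound for undirected transmission, or the optimal campaign when detailed balance fails. Our periodic campaigns are proved to eradicate the disease only locally. Node-dependent waning rates and costs that are nonlinear in the opinions also require further work.
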